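# A short consistency proof for MIGHT: Sensitivity at fixed specificity for continuous posteriors without ties at the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening assays are judged by their sensitivity at a prescribed specificity, S@r. The main theorem of Curtis et al. states that MIGHT, an honest forest evaluated on out-of-bag patients, estimates S@r consistently. This paper gives a short proof that includes the consistency of the forest itself. It applies to subsampled honest trees with balanced, randomized splits and growing depth, provided that either the leaves grow or many small subsamples are averaged. The posterior probability must be continuous and have no ties at the threshold, and examples show that the condition on ties cannot be dropped. No density or Lipschitz condition is needed. The key step is that the nodes meeting a fixed hyperplane lose a constant fraction of their expected mass at every level of a tree. Beyond elementary probability, the proof uses only the Glivenko–Cantelli theorem and Hoeffding's variance bound for U-statistics.

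honest forests | consistency | ROC curves | out-of-bag estimation

**Significance.** A guarantee for a medical prediction method is more useful when its users can verify it. The usual route to consistency for honest forests follows the side lengths of a leaf under assumptions on the density of the variables. Here a one-line recursion replaces that analysis. Under the conditions above, the resulting proof covers finite forests, empty leaves, and out-of-bag scoring.

---

A screening test must seldom alarm a healthy person. Its developers therefore fix a specificity of r%, often 98%, and ask what fraction of cases can be detected. Curtis et al. (1) estimate this fraction with multidimensional informed generalized hypothesis testing (MIGHT). Each tree in MIGHT is grown on one group of patients, calibrated on a second, and used to score a third. Their Theorem 1 states that the resulting estimate converges in probability to the population S@r for any r. They deduce it from pointwise consistency of the forest's posterior estimate.

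Pointwise consistency is the demanding step. Building on Meinshausen (2), Wager and Athey (3) proved it for uniform variables and a Lipschitz regression function. Athey et al. (4) extended the theory to local estimating equations, and Perry et al. (5) applied that extension to posteriors. Bladt and Lemvig (6) recently gave elementary proofs modeled on kernel smoothing. They assume a density bounded away from zero and infinity and leaves of growing occupancy, and their shrinkage result for regular trees adds a balance condition for each coordinate. Bettinger et al. (7) give finite-sample pointwise bounds for balanced random-split trees, also under a density assumption.

S@r depends only on proportions of patients, so it suffices to score a randomly chosen patient accurately. The proof below exploits this. It counts the sample points in nodes that meet a hyperplane, an idea adapted from the analysis of k-d trees (8). Working at a random point and at a fixed depth is classical for median and quantile trees (9, 10), and controlling variance by subsampling is also known (3, 10). The contribution is to combine these ideas into a short, complete proof.

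## Results

**Setting.** Curtis et al. list their assumptions in an SI Appendix that I did not have access to, so I have not compared hypotheses or proofs with it line by line. The setting below is reconstructed from their main text and from the honest-forest specifications whose terminology it uses (3–5).

The patients $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, with $d$ fixed and $p=P(Y=1)\in(0,1)$. Let $\mu$ be the law of $X$, let $\eta(x)=P(Y=1\mid X=x)$, and write $P_y$ for probability given $Y=y$. For $\rho=r/100$, define

$$\mathrm{Se}(t)=P_1(\eta(X)>t),\qquad \mathrm{Sp}(t)=P_0(\eta(X)\le t),\qquad \mathrm{S@r}=\sup\{\mathrm{Se}(t):\mathrm{Sp}(t)\ge\rho\}.$$

Call $t$ a *$\rho$-quantile* if $P_0(\eta(X)<t)\le\rho\le P_0(\eta(X)\le t)$.

**Assumption 1.** $X$ takes values in a Borel set on which $\eta$ is continuous.

**Assumption 2 (no ties at the threshold).** $P_1(\eta(X)=t)=0$ for every $\rho$-quantile $t$.

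Assumption 2 holds for every r when $\eta(X)$ has no atoms. The quantile need not be unique.

**The Estimator.** Each of $B$ trees samples $s<n$ patients uniformly without replacement and divides them at random into a training set $T$ and a calibrating set $C$ of prescribed sizes. The remaining patients form its validating set. The tree partitions $\mathbb R^d$ by splits of the form $x_j\le\tau$ versus $x_j>\tau$, and $L(x)$ denotes the leaf containing $x$. Given the data, the trees are independent and identically distributed.

A tree's *vote* at $x$ is the fraction of cases among its calibrating patients in $L(x)$. It abstains if there are none. The forest's score $\eta_n(x)$ is the mean of the votes cast, or $1/2$ if none is cast. The value $B=\infty$ is allowed, with averages over trees read as expectations given the data.

The out-of-bag score $\hat\eta_i$ is the score at $X_i$ from the trees whose validating set contains patient $i$. Let $\widehat{\mathrm{Se}}(t)$ be the fraction of cases with $\hat\eta_i>t$, and $\widehat{\mathrm{Sp}}(t)$ the fraction of controls with $\hat\eta_i\le t$. The estimate is

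$$\hat S_r=\sup\{\widehat{\mathrm{Se}}(t):\widehat{\mathrm{Sp}}(t)\ge\rho\}.$$

**Specification.** The constants $\alpha,\pi>0$ and $\kappa\ge1$ are fixed, and $|T|\le\kappa|C|$. The growing rule and all other parameters may depend on $n$. One of $T$ and $C$ is designated the *reference set*, and $m$ is its size.

- **S1. Honesty.** The partition depends only on the training patients, the variables of the calibrating patients, and independent randomness.
- **S2. Balanced random splits.** Every node of depth less than $D$ is split, where $D\to\infty$. Each child of such a node receives at least a fraction $\alpha$ of its reference patients. Given the subsample and the splits leading to the node, each variable is chosen with probability at least $\pi$.
- **S3. Leaf size.** For some $k\ge1$, either (i) every leaf has at least $k$ calibrating patients, or (ii) the partition ignores $C$ entirely and every leaf has at least $k$ training patients.
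- **S4. Averaging.** Either (a) $s/n\to0$ and $B\to\infty$, or (b) $k\to\infty$ and $(s/n)^B\to0$.

With balanced splits, a node of depth $i$ has at least $\alpha^im$ reference patients. The depth requirement therefore follows from the usual rule that leaves have between $k$ and $2k-1$ reference patients, provided $k/m\to0$. S3(i) covers the double-sample trees of ref. 3, and S3(ii) covers trees grown on the training set alone, as in figure 2 of ref. 1. S4(a) allows $k=1$, and S4(b) allows a fixed division such as 40%/40%/20%.

**Theoretical Guarantees.** The first lemma says that a new patient usually lands in a small leaf.

**Lemma 1.** *Under S2, if $X\sim\mu$ is independent of the tree, then $\operatorname{diam}L(X)\to0$ in probability.*

Small leaves control the bias, while honesty and averaging control the noise.

**Lemma 2.** *Suppose Assumption 1 and S1–S3 hold. Let $\eta_n$ be a forest of $B\ge1$ trees drawn from a pool of $n'\ge s$ patients, and let $X\sim\mu$ be independent of the pool and the trees. Then*

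$$\big(E|\eta_n(X)-\eta(X)|\big)^2\le(1+\kappa)\big(\beta_n+2\sqrt v\,\big),\qquad v=\frac{2\kappa}{k}\Big(\frac{s}{n'}+\frac1B\Big),$$

*where $\beta_n\to0$ and $\beta_n$ depends on neither $B$ nor $n'$.*

Bracketing the estimated threshold between two fixed ones then gives the main result.

**Theorem 1.** *Let $r\in[0,100]$. Under Assumptions 1 and 2 and S1–S4, $\hat S_r\to\mathrm{S@r}$ in probability.*

**What Happens with Ties.** Nothing in this subsection is needed for Theorem 1. When ties occur, a common convention is to break them at random, which amounts to linear interpolation of the ROC curve. A *randomized threshold rule* for $\eta_n$ is $\psi=\mathbf 1\{\eta_n>t\}+\gamma\mathbf 1\{\eta_n=t\}$ with $t,\gamma\in[0,1]$. The target becomes $R(1-\rho)$, where

$$R(f)=\sup\{E[\varphi(X)\mid Y=1]:\ 0\le\varphi\le1,\ E[\varphi(X)\mid Y=0]\le f\}.$$

Two examples in *Materials and Methods*, both with uniform $X$ and Lipschitz $\eta$, show that without Assumption 2 the estimate can be inconsistent for some r under either convention. For $r<100$, independent validation removes the need for the assumption.

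**Proposition 1.** *Suppose Assumption 1 and S1–S4 hold, and let $0\le r<100$. On an independent validation sample whose size tends to infinity, choose a randomized threshold rule for $\eta_n$ with empirical specificity $\rho$. Its empirical sensitivity converges in probability to $R(1-\rho)$.*

## Discussion

Three choices keep the proof short. First, balance is a statement about counts of patients, and Lemma 1 uses it only in that form. Counts are never converted into side lengths, so no density bound and no concentration inequality for small nodes is needed. Second, one variance bound handles bounded and growing leaves, finite and infinite forests, and abstaining trees. Third, only the expected number of patients on the wrong side of a fixed threshold matters. The dependence among out-of-bag scores never has to be analyzed, and the estimated threshold need not converge.

The argument does not give consistency at every individual $x$, or the rates and limit laws in refs. 3, 4, and 7. It does not cover unconstrained greedy splits, which can violate S2. It also leaves open whether the interpolated out-of-bag estimate is consistent for $0<r<100$ when Assumption 2 fails.

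## Materials and Methods

**Two Classical Facts.**

*Glivenko–Cantelli* (11). If $\mu_m$ is the empirical measure of $m$ independent draws from a law $\mu$ on $\mathbb R^d$, then $E\sup_Q|\mu_m(Q)-\mu(Q)|\to0$ as $m\to\infty$, uniformly in $\mu$. The supremum is over all axis-parallel boxes, bounded or not.

*Hoeffding's bound* (ref. 12, Theorem 5.2). A U-statistic of degree $s$ in $n'\ge s$ independent, identically distributed observations has variance at most $s/n'$ times that of its symmetric kernel.

To apply the second fact, let $h$ be a bounded function of one tree and $\bar h$ its average over the forest. Then $E[\bar h\mid\text{data}]$ is a U-statistic whose kernel is the conditional expectation of $h$ given the unordered subsample. Given the data, the trees are independent. The law of total variance therefore gives

$$\operatorname{Var}\bar h\le\Big(\frac{s}{n'}+\frac1B\Big)\operatorname{Var}h.\tag{1}$$

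**Proof of Lemma 1.** Fix a hyperplane $H=\{x:x_j=z\}$. Let $W_i$ be the union of the nodes of depth $i$ that meet $H$, and let $\mu_m$ be the empirical measure of the reference patients. By S2, $m\ge2^D\to\infty$.

If a node misses $H$, so do its children. If a node meets $H$ and is split on variable $j$, then one child misses $H$, and that child takes at least a fraction $\alpha$ of the node's $\mu_m$-mass. Summing over nodes gives, for $i<D$,

$$E\mu_m(W_{i+1})\le(1-\alpha\pi)\,E\mu_m(W_i).$$

The set $W_\ell$ is a disjoint union of at most $2^\ell$ boxes. Hence, once $D\ge\ell$,

$$P(L(X)\text{ meets }H)\le E\mu(W_\ell)\le(1-\alpha\pi)^\ell+2^\ell\,E\sup_Q|\mu_m(Q)-\mu(Q)|.$$

Letting $n\to\infty$ and then $\ell\to\infty$ shows that the left side tends to zero.

Given $\delta,M>0$, take finitely many such hyperplanes, including all $x_j=\pm M$, that cut $[-M,M]^d$ into cubes of diameter less than $\delta$. If $X\in[-M,M]^d$ and $L(X)$ misses them all, then $L(X)$ lies in one cube. Thus $\limsup_nP(\operatorname{diam}L(X)\ge\delta)\le P(X\notin[-M,M]^d)$. Let $M\to\infty$. ∎

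**Proof of Lemma 2.** For one tree, let $N$ be the number of calibrating patients in $L(X)$. Put $A=\mathbf 1\{N\ge1\}$ and $q=E[A\mid X]$. Summing over those patients, define

$$U=\frac1N\sum_i\big(\eta(X_i)-\eta(X)\big),\qquad V=\frac1N\sum_i\big(Y_i-\eta(X_i)\big),$$

with $U=V=0$ if $N=0$. The error $e=|\eta_n(X)-\eta(X)|$ satisfies $e\le1$ and $\bar Ae=|\bar U+\bar V|$, so

$$qe\le|\bar U|+|\bar V|+|\bar A-q|.\tag{2}$$

*Occupancy.* We first check that

$$E\frac1{\max(N,1)}\le\frac{2\kappa}k,\qquad E\frac1q\le1+\kappa.\tag{3}$$

Both are immediate under S3(i). Under S3(ii), given $X$ and the partition, $N$ is binomial with parameters $c=|C|$ and $u=\mu(L(X))$, and $u>0$ almost surely. Each leaf contributes at most 1 to the integral of $1/u$ over $X$, and there are at most $|T|/k$ leaves. Hence $E[1/(cu)]\le\kappa/k$. For such a binomial variable,

$$E\frac1{N+1}=\frac{1-(1-u)^{c+1}}{(c+1)u}\le\frac1{cu},\qquad \frac1{P(N\ge1)}\le1+\frac1{cu},$$

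the latter because $(1-u)^c\le1/(1+cu)$. The first bound in Eq. 3 follows from $\max(N,1)\ge(N+1)/2$. The second follows from Jensen's inequality given $X$.

*Bias.* Put $\beta_n=E|U|$, which depends only on the law of one tree and bounds $E|\bar U|$. With $x'$ restricted to the set in Assumption 1,

$$\beta_n\le P(\operatorname{diam}L(X)\ge\delta)+E\sup_{\|x'-X\|<\delta}|\eta(x')-\eta(X)|.$$

The first term vanishes as $n\to\infty$ by Lemma 1. The second vanishes as $\delta\to0$ by bounded convergence. So $\beta_n\to0$.

*Noise.* Condition on $X$ and on everything the partition may use. By S1, the calibrating labels remain independent, with means $\eta(X_i)$. Hence $E[V\mid X]=0$ and $EV^2\le E[1/\max(N,1)]$. Also $E\operatorname{Var}(A\mid X)\le P(N=0)\le E[1/\max(N,1)]$. Applying Eq. 1 given $X$, and then Eq. 3, yields $E\bar V^2\le v$ and $E(\bar A-q)^2\le v$.

Eq. 2 now gives $E[qe]\le\beta_n+2\sqrt v$. By Cauchy–Schwarz,

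$$(Ee)^2\le E[1/q]\,E[qe^2]\le(1+\kappa)\,E[qe].\qquad∎$$

**Proof of Theorem 1.**

*Step 1: One out-of-bag score.* Condition on which trees have patient 1 in their validating set. Their number $B'$ is binomial with parameters $B$ and $1-s/n$, or infinite if $B=\infty$. By S4, $P(B'=0)=(s/n)^B\to0$. When $B'\ge1$, these trees form a forest drawn from the other $n-1$ patients, independent of $X_1$. Lemma 2 applies with

$$v=\frac{2\kappa}k\Big(\frac s{n-1}+\frac1{B'}\Big)\le\frac{4\kappa}k,$$

which tends to zero in probability under either part of S4. By bounded convergence, $E|\hat\eta_1-\eta(X_1)|\to0$.

*Step 2: A fixed threshold.* Suppose $t$ is not an atom of $\eta(X)$. By symmetry among patients, the expected fraction with $\mathbf 1\{\hat\eta_i>t\}\ne\mathbf 1\{\eta(X_i)>t\}$ is at most

$$P(|\hat\eta_1-\eta(X_1)|\ge\delta)+P(|\eta(X)-t|\le\delta).$$

Letting $n\to\infty$ and then $\delta\to0$ shows that this expected fraction tends to zero. The law of large numbers for the pairs $(\eta(X_i),Y_i)$, together with $0<p<1$, gives

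$$\widehat{\mathrm{Se}}(t)\to\mathrm{Se}(t),\qquad\widehat{\mathrm{Sp}}(t)\to\mathrm{Sp}(t)\qquad\text{in probability.}\tag{4}$$

*Step 3: Bracketing.* If $\rho=0$, both the estimate and the target equal 1. Otherwise, let $[a,b]$ be the interval of $\rho$-quantiles in $[0,1]$, so that $\mathrm{S@r}=\mathrm{Se}(a)$. Controls give no mass to $\{a<\eta(X)<b\}$, which means that

$$E\big[(1-\eta(X))\mathbf 1\{a<\eta(X)<b\}\big]=0.$$

Since $1-\eta(X)>0$ on that event, cases give it no mass either. With Assumption 2, this shows

$$P_1(\eta(X)\ge a)=\mathrm{S@r}=P_1(\eta(X)>b).\tag{5}$$

Choose $t_-<a$ and $t_+>b$ that are not atoms of $\eta(X)$. Then $\mathrm{Sp}(t_-)<\rho$. If $\rho<1$, then $\mathrm{Sp}(t_+)>\rho$. If $\rho=1$, then $t_+>b=1$ and $\widehat{\mathrm{Sp}}(t_+)=1$. In both cases, Eq. 4 shows that $\widehat{\mathrm{Sp}}(t_-)<\rho\le\widehat{\mathrm{Sp}}(t_+)$ with probability tending to one. On that event, monotonicity gives

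$$\widehat{\mathrm{Se}}(t_+)\le\hat S_r\le\widehat{\mathrm{Se}}(t_-).$$

The two bounds converge to $\mathrm{Se}(t_+)$ and $\mathrm{Se}(t_-)$. There are only countably many atoms, so we may let $t_+\downarrow b$ and $t_-\uparrow a$. By Eq. 5, both limits tend to S@r. ∎

**Variants of the Estimator.** The same bracket contains the value read from the linearly interpolated empirical ROC curve. Step 2 also holds, directly from Lemma 2, for the population error rates of $\eta_n$ and for its rates on a growing independent sample. Theorem 1 therefore covers these versions under the same assumptions.

When $k\to\infty$ and $B\to\infty$, each tree may instead use the distinct patients of a bootstrap sample of size proportional to $n$. Suppose that, with probability tending to one, the random set sizes satisfy $|T|\le\kappa|C|$ and S1–S3 hold given those sizes. This stays true given that patient 1 is left out, an event whose probability is bounded below. Conditioning on the sizes in the proof of Lemma 2 shows that $E|U|$, $EV^2$, and $P(N=0)$ tend to zero. The inequality $e\le|\bar U|+|\bar V|+1-\bar A$ then gives Step 1, and Steps 2 and 3 are unchanged.

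**Proof of Proposition 1.** This is the standard comparison of a plug-in rule with an optimal rule (9, 13). Condition on the forest and put $\Delta=\int|\eta_n-\eta|\,d\mu$, which tends to zero in probability by Lemma 2.

Apply Glivenko–Cantelli to the validation scores in each class. The empirical and true error rates then differ by $o_P(1)$, uniformly over randomized threshold rules. In particular, the true false positive rate $f$ of the chosen rule $\psi$ tends in probability to $1-\rho>0$. The function $R$ is concave and nondecreasing, hence continuous on $(0,1]$. It remains to show that the true sensitivity of $\psi$, which is at most $R(f)$, is within $o_P(1)$ of $R(f)$.

Let $t$ be the threshold of $\psi$. Suppose $\varphi$ has false positive rate at most $f$ and sensitivity exceeding that of $\psi$ by $g\ge0$. Since $(\varphi-\psi)(\eta_n-t)\le0$ everywhere,

$$(1-t)pg\le\int(\varphi-\psi)\big[(1-t)\eta-t(1-\eta)\big]d\mu=\int(\varphi-\psi)(\eta-t)\,d\mu\le\Delta.$$

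Since $\eta_n\ge t$ wherever $\psi>0$, we also have $(1-p)f=\int\psi(1-\eta)\,d\mu\le1-t+\Delta$. Multiplying by $pg\le1$ gives $p(1-p)fg\le2\Delta$. So $g=o_P(1)$ uniformly in $\varphi$. ∎

**Two Examples with Ties.** In both examples, $X$ is uniform on $[0,1]$, $|T|=|C|\sim n^{1/3}$, and $B\sim\log n$ is odd. Each tree splits at medians of the calibrating variables until every leaf has one calibrating patient. S1–S4 hold with $\alpha=1/3$ and $k=1$.

*Without interpolation.* Let $Y$ be a fair coin independent of $X$. Then $\eta\equiv1/2$, and $\mathrm{S@r}=0$ for $r>0$. With probability tending to one, the subsamples are disjoint, they omit patients 1 and 2, and no tree puts those two patients in the same leaf. This holds because $(sB)^2/n\to0$ and $B/s\to0$. The event does not involve the labels, and on it $Y_1$, $Y_2$, and the $2B$ votes for these patients are independent fair coins. By symmetry and Chebyshev's inequality, $\widehat{\mathrm{Se}}(1/2)$ and $\widehat{\mathrm{Sp}}(1/2)$ both tend to $1/2$. Hence $\hat S_r\ge1/2-o_P(1)$ for $0<r<50$.

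*With interpolation.* Let $\eta(x)=\min(2x,1)$, so that $R(0)=2/3$, and put $w=n^{-1/4}$. A patient is a control with $X\ge1/2-w$ with probability $w^2$. With probability tending to one, the following all hold:

- No tree samples such a control, because $sBw^2\to0$.
- Every tree has a calibrating patient in $[1/2-w,\,1/2-w/2]$, because $B\exp(-|C|w/2)\to0$.
- Some control has $X>1/2-w/2$, because $nw^2\to\infty$.

That control is out of bag for every tree, and the one calibrating patient in its leaf is always a case. Its score is therefore 1. Every randomized threshold rule with empirical specificity 100% then has sensitivity 0, rather than $2/3$.

## References

1. S. D. Curtis *et al.*, Minimizing and quantifying uncertainty in AI-informed decisions: Applications in medicine. *Proc. Natl. Acad. Sci. U.S.A.* **122**, e2424203122 (2025).
2. N. Meinshausen, Quantile regression forests. *J. Mach. Learn. Res.* **7**, 983–999 (2006).
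3. S. Wager, S. Athey, Estimation and inference of heterogeneous treatment effects using random forests. *J. Am. Stat. Assoc.* **113**, 1228–1242 (2018).
4. S. Athey, J. Tibshirani, S. Wager, Generalized random forests. *Ann. Stat.* **47**, 1148–1178 (2019).
5. R. Perry *et al.*, Random forests for adaptive nearest neighbor estimation of information-theoretic quantities. arXiv:1907.00325.
6. M. Bladt, R. F. Lemvig, Consistency of honest decision trees and random forests. arXiv:2601.14991 (2026).
7. J. Bettinger, F. Portier, A. Saumard, Revisiting local regression: Shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641 (2026).
8. J. L. Bentley, Multidimensional binary search trees used for associative searching. *Commun. ACM* **18**, 509–517 (1975).
9. L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition* (Springer, 1996).
10. E. Scornet, On the asymptotics of random forests. *J. Multivar. Anal.* **146**, 72–83 (2016).
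11. V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280 (1971).
12. W. Hoeffding, A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* **19**, 293–325 (1948).
13. S. Clémençon, N. Vayatis, Tree-based ranking methods. *IEEE Trans. Inf. Theory* **55**, 4316–4336 (2009).
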